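# The Top Generalised Eigenvalue Controls Uniform Semantic Attackability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-embedding model of Anthony and Salehzadeh Nobari, the local effect of a paraphrase attack at an input $x$ is described by a $q\times q$ matrix pencil. Its top generalised eigenvalue $\lambda^*(x)$ controls their certificates for a fixed readout. Their dimension-free guarantee for a readout chosen from data depends instead on the sum of all the generalised eigenvalues, which can be $q$ times larger. We show that the top eigenvalue controls this guarantee too, at a logarithmic price. If $\bar\lambda_n$ and $\overline T_n$ are the sample means of the top eigenvalue and of the eigenvalue sum, then $\overline T_n$ can be replaced, up to a universal constant, by $\bar\lambda_n\log(e\overline T_n/\bar\lambda_n)$. The worst-case dependence of the sample size on the number of paraphrase directions thus falls from $q$ to $\log(eq)$. No assumption is added, and no factor depending on the embedding dimension, the sample size or the margin is lost. We prove matching lower bounds for the Rademacher complexity, the fat-shattering dimension and the uniform generalisation gap.

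## 1 Introduction

A paraphrase can leave a sentence almost unchanged for one embedding model and move it a long way for another. Anthony and Salehzadeh Nobari (2026) study this effect to first order. In their model, paraphrases with proxy budget $\eta$ can change the score of an affine readout $(w,b)$ by exactly $\eta\sqrt{w^\top S(x)w}$. The sensitivity matrix $S(x)$ is positive semidefinite, and its rank is at most the number $q$ of paraphrase directions. Its largest eigenvalue is their *attackability index* $\lambda^*(x)$.

The pointwise formula is an identity, so the room for improvement lies in the statistical theory built on it. The dimension-free result of that theory is their Theorem 6.4, a margin bound that is uniform over $\|w\|_2\le W$. At margin slack $\rho$, the adversary contributes a term of order
$$
\frac{\eta W}{\rho}\sqrt{\frac{\overline T_n}{n}},\qquad \overline T_n=\frac1n\sum_{i=1}^n\operatorname{tr}S(X_i).
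$$
If only $\lambda^*(x)\le\Lambda$ is known, this requires a sample size proportional to $q\Lambda$. Their covering bound avoids the trace but is linear in the embedding dimension. They observe that the operator norm alone cannot control the class when there are many sensitivity directions. We determine how much those directions cost. The correct term is
$$
\frac{\eta W}{\rho}\sqrt{\frac{\bar\lambda_n\log(e\overline T_n/\bar\lambda_n)}{n}},\qquad \bar\lambda_n=\frac1n\sum_{i=1}^n\lambda^*(X_i).
$$

The trace bound, which comes from the vector contraction inequality of Maurer (2016), is the best earlier dimension-free bound we know to have been stated for this class. Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of linear classifiers when all inputs share one perturbation set. The penalty is then the same function of $w$ at every input, and the present difficulty does not arise. For arbitrary input-dependent costs, Sundaram et al. (2021) show that the corresponding VC dimension can be infinite.

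Logarithmic dependence is familiar for the *squared* displacement $w^\top S(x)w$, which is linear in $S(x)$. It appears in the learning of quantum states (Aaronson, 2007; Cheng et al., 2016) and in matrix concentration with intrinsic dimension (Tropp, 2015; Minsker, 2017). The square root, however, is not Lipschitz at zero. Smoothing it and applying scalar contraction to those results gives only the rate $(\log(eq)/n)^{1/4}$. Random sums of norms are treated directly by Jambulapati et al. (2023), whose aim is relative-error approximation with a number of terms that grows with the dimension.

Our proof borrows several ideas. We chain mutual information across resolutions, following Asadi et al. (2018); see also Liu (2025). We sum estimation errors by a penalised, discrete form of the area identities of Pathak and Zhivotovskiy (2026) and Zadik (2026). Our regulariser is modelled on the entropy of bosonic Gaussian states (Holevo and Werner, 2001), and its use parallels that of Lieb's theorem in matrix concentration (Tropp, 2015). The new element is an estimator that learns a separate scale for each input while the regulariser moves through the spectrum. This lets us sum over all scales without paying for their number.

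Section 2 fixes notation. Section 3 states the improved bounds, and Section 4 shows that they are optimal. Section 5 presents the construction behind the upper bound, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Setup

Let $z(x)\in\mathbb R^{d_M}$ be the target embedding of a text $x$. Let $J_M(x)$ and $J_P(x)$ be the Jacobians of the target and proxy embeddings in a $q$-dimensional paraphrase chart. Put $A=J_M^\top J_M$ and $B=J_P^\top J_P$, assume $B\succ0$, and define
$$
S(x):=J_M(x)B(x)^{-1}J_M(x)^\top .
$$
The nonzero eigenvalues of $S(x)$ are the nonzero generalised eigenvalues of $(A,B)$. In particular $\|S(x)\|_{\rm op}=\lambda^*(x)$ and $\operatorname{rank}S(x)\le q$.

Readouts $\theta=(w,b)$ range over $\Theta_{W,B_0}=\{\|w\|_2\le W,\ |b|\le B_0\}$. For a label $y\in\{-1,+1\}$, the adjusted margin is
$$
m_{\eta,\theta}(x,y):=y\,(w^\top z(x)+b)-\eta\sqrt{w^\top S(x)w}.
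$$
Given an i.i.d. sample $(X_i,Y_i)_{i=1}^n$, the linearised robust risk and the empirical margin error are
$$
R_\eta(\theta):=\mathbb P\{m_{\eta,\theta}(X,Y)\le0\},\qquad
\widehat R_{n,\eta,\rho}(\theta):=\frac1n\sum_{i=1}^n\mathbf 1\{m_{\eta,\theta}(X_i,Y_i)\le\rho\}.
$$
The empirical Rademacher complexity is $\widehat{\mathfrak R}_n(\mathcal H):=\mathbb E_\sigma\sup_{h\in\mathcal H}n^{-1}\sum_i\sigma_ih(X_i,Y_i)$, where the $\sigma_i$ are independent uniform signs. The class of interest is
$$
\mathcal Q_W:=\Big\{x\mapsto\sqrt{w^\top S(x)w}:\ \|w\|_2\le W\Big\}.
$$
Logarithms are natural unless a base is shown, and $\asymp$ denotes equality up to universal factors.

**Definition 2.1 (Effective index).** The *effective rank* and *effective index* of the sample are
$$
r_n:=\overline T_n/\bar\lambda_n\in[1,q],\qquad L_n:=\bar\lambda_n\log(er_n).
$$
If $\bar\lambda_n=0$, we set $L_n=0$.

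Both quantities depend only on the matrices $S(X_i)$, so they are chart-invariant. Since $\log(er)\le r$,
$$
L_n\le\min\{\overline T_n,\ \bar\lambda_n\log(eq)\}.\tag{2.1}
$$

## 3 Index-Controlled Margin Bounds

**Theorem 3.1 (Complexity of the displacement class).** For every sample, in every embedding dimension,
$$
\widehat{\mathfrak R}_n(\mathcal Q_W)\le C_0W\sqrt{\frac{L_n}{n}},
$$
where $C_0$ is a universal constant. One may take $C_0=5\cdot10^5$.

The theorem holds for arbitrary positive semidefinite matrices. They need not commute or have comparable norms. To state the resulting margin bound, write
$$
\mathfrak C_n(\eta):=\frac Wn\Big(\sum_{i=1}^n\|z(X_i)\|_2^2\Big)^{1/2}+\frac{B_0}{\sqrt n}+C_0\,\eta W\sqrt{\frac{L_n}{n}} .
$$

**Theorem 3.2 (Index-controlled margin bound).** Fix $\eta,\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta_{W,B_0}$ satisfies
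$$
R_\eta(\theta)\le\widehat R_{n,\eta,\rho}(\theta)+\frac{2\,\mathfrak C_n(\eta)}{\rho}+3\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

**Remark 3.3 (Comparison with the trace bound).** By (2.1), Theorem 3.2 implies the margin bound in Theorem 6.4 of Anthony and Salehzadeh Nobari (2026), which is also stated up to a universal constant. It improves the adversarial term by a factor of order $\sqrt{r_n/\log(er_n)}$. If $\|z(x)\|_2\le R$ and $\lambda^*(x)\le\Lambda$, a gap of at most $\varepsilon$ is guaranteed by a sample of size
$$
O\left(\frac{W^2R^2+B_0^2+\eta^2W^2\Lambda\log(eq)}{\rho^2\varepsilon^2}+\frac{\log(2/\delta)}{\varepsilon^2}\right).
$$
The trace bound has $q$ in place of $\log(eq)$.

The same estimate controls the label-free attackability curve
$$
\mathcal A_\theta(\eta):=\mathbb P\Big\{|w^\top z(X)+b|<\eta\sqrt{w^\top S(X)w}\Big\}.
$$

**Corollary 3.4 (Uniform attackability curves).** Fix $\eta_0,\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\theta\in\Theta_{W,B_0}$ and all $\eta\in(0,\eta_0]$,
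$$
\mathcal A_\theta(\eta)\le\frac1n\sum_{i=1}^n\mathbf 1\Big\{|w^\top z(X_i)+b|\le\eta\sqrt{w^\top S(X_i)w}+\rho\Big\}+\frac{2\,\mathfrak C_n(\eta_0)}{\rho}+3\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

## 4 Matching Lower Bounds

Fix $0<\Lambda\le T$ and put $L:=\Lambda\log(eT/\Lambda)$. A model has *type* $(\Lambda,T)$ if $\lambda^*(x)\le\Lambda$ and $\operatorname{tr}S(x)\le T$ for all $x$. Its embedding dimension is unrestricted. The function $\lambda\mapsto\lambda\log(eT/\lambda)$ increases on $(0,T]$, so $L_n\le L$ for every sample from such a model.

Recall that $\operatorname{fat}_\alpha$ is the largest number of points on which a class realises every sign pattern with margin $\alpha$ about some fixed levels.

**Theorem 4.1 (Exact order of the complexity).** With suprema over models of type $(\Lambda,T)$, and also over samples in the first formula,
$$
\sup\widehat{\mathfrak R}_n(\mathcal Q_W)\asymp W\min\Big\{\sqrt\Lambda,\sqrt{L/n}\Big\},\qquad
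\sup\operatorname{fat}_\alpha(\mathcal Q_W)\asymp\frac{W^2L}{\alpha^2},
$$
for all $n\ge1$ and $0<\alpha\le W\sqrt\Lambda/2$.

A lower bound on a complexity measure leaves open whether another argument could give a better margin bound. The next result rules this out.

**Theorem 4.2 (Necessity of the adversarial term).** Let $0<\rho\le\min\{B_0/2,\ \eta W\sqrt\Lambda/3\}$. There are a model of type $(\Lambda,T)$ with $z\equiv0$ and a distribution such that, for every $n$, with probability at least $1/256$,
$$
\sup_{\theta\in\Theta_{W,B_0}}\big\{R_\eta(\theta)-\widehat R_{n,\eta,\rho}(\theta)\big\}\ge\frac1{64}\min\Big\{1,\ \frac{\eta W}{\rho}\sqrt{\frac Ln}\Big\}.
$$

The matrices in both constructions have rank at most $T/\Lambda$. Taking $T=q\Lambda$ shows that the factor $\log(eq)$ in Remark 3.3 is necessary.

## 5 Coarse-to-Fine Reconstruction of a Readout

We first normalise the problem. Discard inputs with $S(X_i)=0$; if none remain, Theorem 3.1 is trivial. For the others put
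$$
p_i:=\frac{\lambda^*(X_i)}{n\bar\lambda_n},\qquad S_i:=\frac{S(X_i)}{\lambda^*(X_i)},\qquad r:=r_n,\qquad \ell:=\sqrt{\log(er)} .
$$
Then $\sum_ip_i=1$ and $0\preceq S_i\preceq I$. After removing the common kernel and rotating, we may assume
$$
\sum_ip_iS_i=r\operatorname{diag}(\pi_1,\dots,\pi_d),\qquad \pi_j>0,\qquad\sum_j\pi_j=1 .
$$
By homogeneity, Theorem 3.1 reduces to proving, for every map $\sigma\mapsto w=w(\sigma)$ into the unit ball of $\mathbb R^d$, that
$$
\mathbb E\sum_i\sigma_i\sqrt{p_if_i^*}\le C_0\ell,\qquad f_i^*:=w^\top S_iw .\tag{5.1}
$$

We describe an observer who recovers the numbers $f_i^*$ from increasingly precise noisy measurements. The observer learns little about $\sigma$ at each resolution, so its estimates cannot correlate strongly with $\sigma$.

### 5.1 A convex relaxation and its curvature

Index $\mathbb R^{1+d}$ by $0,\dots,d$, with standard basis $\mathbf e_0,\dots,\mathbf e_d$. Define
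$$
\mathcal K:=\{\tau\succeq0:\ \tau_{00}=1,\ \operatorname{tr}\tau\le2\},\qquad \tilde S_i:=0\oplus S_i,\qquad f_i(\tau):=\operatorname{tr}(\tilde S_i\tau).
$$
On $\mathcal K$ we have $0\le f_i\le1$. The matrix $\tau^*:=(1,w)(1,w)^\top$ lies in $\mathcal K$, and $f_i(\tau^*)=f_i^*$. For a resolution $a\in(0,1]$, put $\beta:=a/r^2$ and
$$
\Phi_a(\tau):=\int_0^{ra}\min\big\{1,\sqrt{t/\beta}\big\}\Big[\frac{\operatorname{tr}\tau}{t}-\log\det\Big(I+\frac\tau t\Big)\Big]\,dt .
$$
The window $[\beta,ra]$ has logarithmic length $3\log r$ at every resolution. This is the source of the logarithm in Theorem 3.1.

**Lemma 5.1 (Windowed regulariser).** The function $\Phi_a$ is continuous and strictly convex on the positive semidefinite cone, and smooth in its interior. It satisfies
$$
0\le\Phi_a(\tau)\le3\ell^2\operatorname{tr}\tau,\qquad \Phi_{a/2}\ge\Phi_a .
$$
For $\tau\succ0$, let $\Omega:=\omega(\tau)$, where $\omega(x):=\sqrt{\beta\min\{x,\beta\}}$ is applied to the eigenvalues. Then, for all symmetric $M$ and $\Delta$,
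$$
(\operatorname{tr}M\Delta)^2\le\Big[12\operatorname{tr}(M^2\tau)+12\operatorname{tr}(M^2\Omega)+\frac3{ra}\operatorname{tr}(M\tau M\tau)\Big]\,D^2\Phi_a(\tau)[\Delta,\Delta].\tag{5.2}
$$

This curvature allows fresh Gaussian noise to be offset by an explicit convex penalty.

**Lemma 5.2 (Cost of added noise).** Let $a\in(0,1]$, let $\mathcal J$ be a set of sample indices, and let $v_i\ge a$ for $i\in\mathcal J$. Let $\|\bar w\|_2\le1$ and $\epsilon_1,\dots,\epsilon_d\in(0,1]$. With $\xi_j:=\mathbf e_j-\bar w_j\mathbf e_0$, define
$$
\Pi(\tau):=\sum_{j=1}^d\pi_j\Big(\epsilon_j+\frac{\xi_j^\top\tau\xi_j}{a\epsilon_j}\Big),
$$
$$
U(\tau):=48\ell\left[\Pi(\tau)+\sum_{i\in\mathcal J}\frac{p_i}{v_i}\Big(f_i(\tau)+\frac{f_i(\tau)(f_i(\tau)-4v_i)_+}{a}\Big)\right].
$$
Let the $g_i$ be independent standard Gaussians, and suppose $\alpha_i^2\le p_i/v_i$ for $i\in\mathcal J$. Then every real-valued concave function $G$ on the symmetric matrices satisfies
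$$
\mathbb E\max_{\mathcal K}\Big[G-\frac{\Phi_a}{\ell}-U+\sum_{i\in\mathcal J}\alpha_ig_if_i\Big]\le\max_{\mathcal K}\Big[G-\frac{\Phi_a}{\ell}\Big].
$$

### 5.2 Anchors and local scales

Let $a_k:=2^{-k}$. For $k\ge1$, define an *anchor* $\bar w_k\in\mathbb R^d$ as follows. If $\pi_j<a_k$, its $j$th coordinate $\bar w_{jk}$ is zero. Otherwise $\bar w_{jk}$ is $w_j$ rounded towards zero to a multiple of $a_k/\sqrt{\pi_j}$. Thus $\|\bar w_k\|_2\le1$. Put
$$
\epsilon_{jk}:=\min\{\pi_j/a_k,\ a_k/\pi_j\}^{1/2},
$$
and let $\Pi_k$ be the function $\Pi$ formed from $a_k$, $\bar w_k$ and $(\epsilon_{jk})_j$. We write $H$ for Shannon entropy.

**Lemma 5.3 (Cost of the anchors).** We have
$$
\sum_{k\ge1}\Pi_k(\tau^*)\le21\quad\text{for every }\sigma,\qquad\text{and}\qquad\sum_{k\ge1}a_kH(\bar w_k)\le14 .
$$

The slope of the square root at $f_i^*$ depends on the unknown size of $f_i^*$. The observer tracks that size by a simple rule, whose mistakes can all be charged to estimation error.

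**Lemma 5.4 (Halving rule).** Let $f\in[0,1]$, let $\hat f_0=0$, and let $\hat f_1,\dots,\hat f_K\ge0$, where $K\ge1$. Set $v_0=1$. Call $k\in\{1,\dots,K\}$ a *halving step* if $\hat f_{k-1}\le v_{k-1}$. Put $v_k=v_{k-1}/2$ at halving steps and $v_k=v_{k-1}$ otherwise. Define
$$
e_k:=\frac{(\hat f_k-f)^2}{a_kv_k},\qquad\mathcal E:=\sum_{k=0}^Ke_k,\qquad\zeta_k:=\min\Big\{\sqrt{\hat f_k},\ \frac{2\hat f_k}{\sqrt{v_k}}\Big\}.
$$
Then $v_k\ge a_k$, and
$$
\sum_{k\text{ halving}}\frac1{v_k}\Big(f+\frac{f(f-4v_k)_+}{a_k}\Big)\le8+16\mathcal E,\tag{5.3}
$$
$$
\sum_{k=1}^K\frac{(\zeta_k-\zeta_{k-1})^2}{a_k}\le4+44\mathcal E,\qquad(\zeta_K-\sqrt f)^2\le a_K(1+9\mathcal E).\tag{5.4}
$$

### 5.3 The observer

Put $\Gamma:=12000$ and $s_k:=\Gamma\ell/a_k$. Let $(g_{ik})$ be independent standard Gaussians, independent of $\sigma$. Start from $v_{i0}=1$ and $\hat f_{i0}=0$. Round $k\ge1$ has three steps.

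1. Let $\mathcal J_k:=\{i:\hat f_{i,k-1}\le v_{i,k-1}\}$. Put $v_{ik}=v_{i,k-1}/2$ for $i\in\mathcal J_k$ and $v_{ik}=v_{i,k-1}$ otherwise. Put $\alpha_{ik}:=\sqrt{p_i/v_{ik}}$.

2. Receive the anchor $\bar w_k$ and the measurements $O_{ik}:=s_k\alpha_{ik}f_i^*+g_{ik}$. Let $U_k$ be the penalty of Lemma 5.2 formed from $a_k$, $\mathcal J_k$, $(v_{ik})_i$ and $\Pi_k$.

3. Put $\hat f_{ik}:=f_i(\hat\tau_k)$, where $\hat\tau_k$ minimises over $\mathcal K$ the function
$$
\frac1{2s_k}\sum_i\big(O_{ik}-s_k\alpha_{ik}f_i(\tau)\big)^2+\frac{\Phi_{a_k}(\tau)}\ell+\sum_{m=1}^kU_m(\tau).
$$

Strict convexity makes the minimiser unique and continuous in $O_k=(O_{ik})_i$. Let $\mathcal F_k$ be the $\sigma$-field generated by $(\bar w_m,O_m)_{m\le k}$, with $\mathcal F_0$ trivial. Then $v_{ik}$ is $\mathcal F_{k-1}$-measurable and $\hat f_{ik}$ is $\mathcal F_k$-measurable. Define the normalised error and the mutual information
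$$
E_k:=\mathbb E\sum_ip_i\frac{(\hat f_{ik}-f_i^*)^2}{a_kv_{ik}},\qquad I_k:=I(\sigma;\mathcal F_k).
$$

**Proposition 5.5 (Summable error and information).** The observer satisfies
$$
\sum_{k\ge0}E_k\le2,\qquad\sum_{k\ge1}a_kI_k\le9\Gamma^2\ell^2 .
$$

Both bounds concern sums over all resolutions. For this reason no logarithm of $n$ appears in Theorem 3.1.

## 6 Discussion

The top generalised eigenvalue governs uniform guarantees for learned readouts as well as pointwise certificates. In the worst case, the rest of the spectrum contributes exactly the logarithm of the effective rank. If enlarging a paraphrase chart leaves $\lambda^*$ bounded, the sample size needed for uniform control grows only logarithmically.

The results have three limitations. The constant $C_0$ is large and has not been optimised, so the gain is in order of growth, and the trace bound remains numerically preferable for charts of the sizes used in current experiments. The lower bounds concern guarantees that are uniform over the readout class in sufficiently high dimension, and a particular learning algorithm may do better. Finally, the risk is that of the linearised model, as in the theorem we improve. Transferring it to nonlinear embeddings still requires control of the Taylor remainder.

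## A Proofs

The proofs follow the order of the statements. Those for Section 5 use no result from Sections 3 and 4.

### A.1 Proof of Theorem 3.1

We prove (5.1). Fix $K\ge1$ and apply Lemma 5.4 to each $i$, with $f=f_i^*$ and $\hat f_k=\hat f_{ik}$. The resulting variables $\zeta_{ik}$ are $\mathcal F_k$-measurable, and $\zeta_{i0}=0$. Put $D_k:=\mathbb E\sum_ip_i(\zeta_{ik}-\zeta_{i,k-1})^2$. By (5.4) and Proposition 5.5,
$$
\sum_{k=1}^K\frac{D_k}{a_k}\le92,\qquad\mathbb E\sum_ip_i\big(\zeta_{iK}-\sqrt{f_i^*}\big)^2\le19a_K .
$$

By Pinsker's inequality, a sign with mean $\mu$ has relative entropy at least $\mu^2/2$ with respect to a uniform sign. Since the $\sigma_i$ are independent,
$$
\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal F_k]\big)^2\le2\sum_iI(\sigma_i;\mathcal F_k)\le2I_k .
$$
Telescoping, conditioning and applying Cauchy–Schwarz twice, we obtain
$$
\begin{aligned}
\mathbb E\sum_i\sigma_i\sqrt{p_i}\,\zeta_{iK}
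&=\sum_{k=1}^K\mathbb E\sum_i\mathbb E[\sigma_i\mid\mathcal F_k]\sqrt{p_i}\,(\zeta_{ik}-\zeta_{i,k-1})\\
&\le\sum_{k=1}^K\sqrt{2I_kD_k}
\le\Big(2\sum_{k=1}^Ka_kI_k\Big)^{1/2}\Big(\sum_{k=1}^K\frac{D_k}{a_k}\Big)^{1/2}\\
&\le\sqrt{18\cdot92}\;\Gamma\ell<5\cdot10^5\,\ell .
\end{aligned}
$$
Replacing $\zeta_{iK}$ by $\sqrt{f_i^*}$ changes the left side by at most $\sqrt{19na_K}$. Letting $K\to\infty$ proves (5.1). ∎

### A.2 Proof of Theorem 3.2

We use two standard facts (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). First, for a class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\delta$ every member has population mean at most its sample mean plus
$$
2\widehat{\mathfrak R}_n(\mathcal G)+3\sqrt{\log(2/\delta)/(2n)}.
$$
Second, composing a class with a $c$-Lipschitz scalar function multiplies $\widehat{\mathfrak R}_n$ by at most $c$.

By Cauchy–Schwarz and Jensen's inequality, the class of functions $y(w^\top z(x)+b)$ has complexity at most the sum of the first two terms of $\mathfrak C_n(\eta)$. By subadditivity, symmetry of the signs and Theorem 3.1, the adjusted-margin class has complexity at most $\mathfrak C_n(\eta)$.

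Compose this class with the $1/\rho$-Lipschitz function $t\mapsto\min\{1,(1-t/\rho)_+\}$, which lies between $\mathbf 1\{t\le0\}$ and $\mathbf 1\{t\le\rho\}$. The two facts give the result. ∎

### A.3 Proof of Corollary 3.4

Repeat the preceding proof for the functions $|w^\top z(x)+b|-\eta\sqrt{w^\top S(x)w}$, indexed by $\theta$ and $\eta\le\eta_0$. The absolute value is $1$-Lipschitz, and the subtracted function belongs to $\mathcal Q_{\eta_0W}$. The class therefore has complexity at most $\mathfrak C_n(\eta_0)$. ∎

### A.4 Proof of Theorem 4.1

*Upper bounds.* Functions in $\mathcal Q_W$ are bounded by $W\sqrt\Lambda$, and $L_n\le L$. With Theorem 3.1, this gives the first upper bound. On an $\alpha$-shattered set of size $n$ we have $\widehat{\mathfrak R}_n(\mathcal Q_W)\ge\alpha$, so $n\le C_0^2W^2L/\alpha^2$.

*Construction.* We take orthogonal copies of the usual shattering example for $\ell_1$-constrained linear classes. Let $m:=\lfloor\log_2(2T/\Lambda)\rfloor$, so that
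$$
2^{m-1}\le T/\Lambda,\qquad m\ge\tfrac12\log(eT/\Lambda).
$$
For an integer $N\ge1$, index the coordinates of $\mathbb R^{N2^m}$ by pairs $(h,s)\in\{1,\dots,N\}\times\{0,1\}^m$. Take $Nm$ inputs $x_{h,t}$, where $1\le t\le m$. Let $S(x_{h,t})$ be $\Lambda$ times the projection onto the coordinates $(h,s)$ with $s_t=1$.

This matrix has norm $\Lambda$, rank $2^{m-1}$ and trace at most $T$. It arises in the two-embedding model: write it as $JJ^\top$, and take the target chart $u\mapsto Ju$ and the proxy chart $u\mapsto(u,\sqrt{1-\|u\|_2^2})$. Then $z=0$ and $B=I$.

Given strings $s^1,\dots,s^N$, let $w$ equal $W/\sqrt N$ on the coordinates $(h,s^h)$ and zero elsewhere. Then $\|w\|_2=W$ and
$$
\sqrt{w^\top S(x_{h,t})w}=W\sqrt{\Lambda/N}\;s^h_t .\tag{A.1}
$$

*Fat-shattering.* Take $N=\lfloor W^2\Lambda/(4\alpha^2)\rfloor\ge1$. The two possible values in (A.1) differ by at least $2\alpha$, so all the inputs are $\alpha$-shattered. Their number satisfies
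$$
Nm\ge\frac{W^2L}{16\alpha^2}.\tag{A.2}
$$

*Rademacher complexity.* Take $N=1$ and $m'=\min\{m,n\}$. Form a sample of size $n$ from $x_{1,1},\dots,x_{1,m'}$ in which each appears at least $\lfloor n/m'\rfloor\ge n/(2m')$ times. Choose $s_t^1=1$ exactly when the signs attached to $x_{1,t}$ have positive sum. By Khintchine's inequality, a sum of $k$ signs has expected positive part at least $\sqrt{k/8}$. Hence
$$
\widehat{\mathfrak R}_n(\mathcal Q_W)\ge\frac{W\sqrt\Lambda}{n}\,m'\sqrt{\frac n{16m'}}=\frac W4\sqrt{\frac{\Lambda m'}n},
$$
which has the stated order. ∎

### A.5 Proof of Theorem 4.2

Use the fat-shattering construction with $\alpha=\rho/\eta$. Then $N\ge2$. Let $P$ be uniform on the $M:=Nm$ inputs, with all labels $+1$, and let $P_n$ be the empirical measure. Take $b=2\rho$.

By (A.1), we can make the adjusted margin at most zero on any chosen set of inputs and equal to $2\rho$ elsewhere. The supremum in the theorem is therefore at least
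$$
Z:=\tfrac12\sum_x|P_n(x)-P(x)|.
$$

A centred $\mathrm{Bin}(n,1/M)$ variable $V$ has variance $\nu\ge n/(2M)$ and fourth moment at most $\nu+3\nu^2$. Hölder's inequality gives
$$
\mathbb E|V|\ge\frac{\nu^{3/2}}{\sqrt{\nu+3\nu^2}}\ge\tfrac12\min\{\nu,\sqrt\nu\}.
$$
With $\mu:=\min\{1,\sqrt{M/n}\}$, it follows that $\mathbb EZ=\frac M{2n}\mathbb E|V|\ge\mu/8$. Also $Z\le1$, and Cauchy–Schwarz gives $\mathbb EZ^2\le M/(4n)$. Thus $\mathbb EZ^2\le\mu^2$.

The Paley–Zygmund inequality yields $\mathbb P\{Z\ge\mu/16\}\ge1/256$. Now apply (A.2). ∎

### A.6 Proof of Lemma 5.1

Write $\chi(t):=\min\{1,\sqrt{t/\beta}\}$. The bracket in the definition of $\Phi_a$ is strictly convex in $\tau$ and lies in $[0,\operatorname{tr}\tau/t]$. Moreover,
$$
\int_0^{ra}\chi(t)\,\frac{dt}t=2+3\log r\le3\ell^2 .
$$
This gives strict convexity, the stated range and, by dominated convergence, continuity.

A change of variable gives $\Phi_a(\tau)=a\Phi_1(\tau/a)$. Since $\Phi_1$ is convex and $\Phi_1(0)=0$, we have $\Phi_1(2\tau/a)\ge2\Phi_1(\tau/a)$. Hence $\Phi_{a/2}\ge\Phi_a$.

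Near any $\tau\succ0$, the matrices $(\tau+tI)^{-1}$ are uniformly bounded, so we may differentiate under the integral any number of times. In an eigenbasis of $\tau$, with eigenvalues $x_j$,
$$
D^2\Phi_a(\tau)[\Delta,\Delta]=\sum_{j,l}\Delta_{jl}^2\,h(x_j,x_l),\qquad h(x,y):=\int_0^{ra}\frac{\chi(t)\,dt}{(x+t)(y+t)} .
$$
Suppose $x\ge y>0$, and put $t_0=\min\{x,ra\}$. For $t\le t_0$ we have $\chi(t)\ge\chi(t_0)\sqrt{t/t_0}$ and $(x+t)(y+t)\le2x(y+t_0)$. Integrating over $[0,t_0]$ gives
$$
\frac1{h(x,y)}\le\frac{3x(y+t_0)}{t_0\,\chi(t_0)} .
$$
If $x\ge ra$, the right side equals $3x+3xy/(ra)$. If $x<ra$, it is at most $6x/\chi(x)\le6(x+\omega(x))$. So, for all $x,y>0$,
$$
\frac1{h(x,y)}\le6\big(x+\omega(x)\big)+6\big(y+\omega(y)\big)+\frac{3xy}{ra}.
$$
By Cauchy–Schwarz,
$$
(\operatorname{tr}M\Delta)^2\le D^2\Phi_a(\tau)[\Delta,\Delta]\sum_{j,l}\frac{M_{jl}^2}{h(x_j,x_l)} .
$$
Substituting the bound on $1/h$ proves (5.2). ∎

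### A.7 Proof of Lemma 5.2

Let $\mathcal K^\circ:=\{\tau\succ0:\tau_{00}=1,\ \operatorname{tr}\tau<2\}$ be the relative interior of $\mathcal K$. Its tangent directions are the symmetric matrices $\Delta$ with $\Delta_{00}=0$.

*Step 1: curvature for one input.* Fix $\tau\in\mathcal K^\circ$ and abbreviate $f_i=f_i(\tau)$. Taking the Schur complement, write
$$
\tau=(1,\mu)(1,\mu)^\top+(0\oplus C),\qquad C\succeq0 .
$$
Put $\varphi_i:=\mu^\top S_i\mu$ and $c_i:=\operatorname{tr}(S_iC)$, so that $f_i=\varphi_i+c_i\le1$. Let $M_i:=(-\varphi_i)\oplus S_i$. For tangent $\Delta$ we have $\operatorname{tr}(M_i\Delta)=f_i(\Delta)$.

Note that $M_i^2\preceq\varphi_i^2\mathbf e_0\mathbf e_0^\top+\tilde S_i$ and $0\preceq\Omega\preceq\beta I\preceq I$. Hence
$$
\operatorname{tr}(M_i^2\tau)\le2f_i,\qquad\operatorname{tr}(M_i^2\Omega)\le f_i+\operatorname{tr}(\tilde S_i\Omega).
$$
Since $(1,\mu)^\top M_i(1,\mu)=0$,
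$$
\operatorname{tr}(M_i\tau M_i\tau)=2\mu^\top S_iCS_i\mu+\operatorname{tr}(S_iCS_iC)\le2\varphi_ic_i+c_i^2\le2f_ic_i .
$$
Here we used that $S_i^{1/2}CS_i^{1/2}$ is positive semidefinite with trace $c_i$. By (5.2), every tangent $\Delta$ satisfies
$$
f_i(\Delta)^2\le\kappa_i(\tau)\,D^2\Phi_a(\tau)[\Delta,\Delta],\qquad\kappa_i(\tau):=36f_i+12\operatorname{tr}(\tilde S_i\Omega)+\frac{6f_ic_i}{ra}.\tag{A.3}
$$

*Step 2: summing over inputs.* Let $\Xi$ be the $d\times(1+d)$ matrix with rows $\xi_j^\top$. Put $N_i:=\Xi^\top S_i\Xi$ and $x_j:=\xi_j^\top\tau\xi_j$, and let
$$
\nu_i:=\operatorname{tr}(N_i\tau)=(\mu-\bar w)^\top S_i(\mu-\bar w)+c_i .
$$
Summing over all sample indices gives
$$
\sum_ip_iN_i=r\sum_j\pi_j\xi_j\xi_j^\top,\qquad\sum_ip_i\nu_i=r\sum_j\pi_jx_j .
$$
The triangle inequality for the seminorm defined by $S_i$ gives
$$
\tilde S_i\preceq2N_i+2(\bar w^\top S_i\bar w)\,\mathbf e_0\mathbf e_0^\top,\qquad\bar w^\top S_i\bar w\le2f_i+2\nu_i .
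$$
Therefore $\operatorname{tr}(\tilde S_i\Omega)\le2\operatorname{tr}(N_i\Omega)+4\beta f_i+4\beta\nu_i$.

Because $\Omega^2\preceq\beta\tau$ and $\|\xi_j\|_2^2\le2$, we have $\xi_j^\top\Omega\xi_j\le\sqrt{2\beta x_j}$. Using $v_i\ge a$ and $\beta=a/r^2\le1$, we obtain
$$
\begin{aligned}
\sum_{i\in\mathcal J}\frac{p_i}{v_i}\operatorname{tr}(\tilde S_i\Omega)
&\le4\sum_{i\in\mathcal J}\frac{p_i}{v_i}f_i+\sum_j\pi_j\Big(2\sqrt{2x_j/a}+4x_j\Big)\\
&\le4\sum_{i\in\mathcal J}\frac{p_i}{v_i}f_i+6\,\Pi(\tau).
\end{aligned}
$$
The last step uses $2\sqrt{2x_j/a}\le\epsilon_j+2x_j/(a\epsilon_j)$ and $a\epsilon_j\le1$.

Since $c_i\le\min\{\nu_i,f_i\}$, we also have $f_ic_i\le4v_i\nu_i+f_i(f_i-4v_i)_+$. Consequently
$$
\frac6{ra}\sum_{i\in\mathcal J}\frac{p_i}{v_i}f_ic_i\le24\,\Pi(\tau)+\frac6a\sum_{i\in\mathcal J}\frac{p_i}{v_i}f_i(f_i-4v_i)_+ .
$$
Adding the three contributions to $\kappa_i$ gives
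$$
\sum_{i\in\mathcal J}\alpha_i^2\kappa_i(\tau)\le96\,\Pi(\tau)+\sum_{i\in\mathcal J}\frac{p_i}{v_i}\Big(84f_i+\frac{6f_i(f_i-4v_i)_+}a\Big)\le\frac{2U(\tau)}\ell .\tag{A.4}
$$

*Step 3: Gaussian interpolation.* The function $x\mapsto x(x-4v_i)_+$ is convex on $\mathbb R$, so $U$ is convex on the space of symmetric matrices.

We may assume that $G$ and $U$ are smooth. Indeed, convolution with a smooth, even, compactly supported probability density preserves concavity and convexity. By Jensen's inequality it can only increase $U$, so (A.4) persists. As the support shrinks, the convolutions converge uniformly on $\mathcal K$.

Let $\mathsf b(\tau):=\log\det\tau+\log(2-\operatorname{tr}\tau)$. This function is concave on $\mathcal K^\circ$ and tends to $-\infty$ at the relative boundary. It is nonpositive, since $\operatorname{tr}\tau\ge1$ and every diagonal entry of $\tau$ is at most one. For $\varepsilon>0$, $t\ge0$ and $y\in\mathbb R^{\mathcal J}$, put
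$$
\Psi(t,y):=\max_{\mathcal K^\circ}\Big[G-\frac{\Phi_a}\ell+\varepsilon\mathsf b-tU+\sum_{i\in\mathcal J}\alpha_iy_if_i\Big].
$$
The maximiser $\hat\tau$ exists and is unique. On tangent directions, the negative Hessian $\mathsf H$ of the objective at $\hat\tau$ dominates the positive definite form $D^2\Phi_a(\hat\tau)/\ell$. By the implicit function theorem, $\hat\tau$ is smooth in $(t,y)$ for $t>0$. Differentiating the objective and its first-order condition gives
$$
\partial_t\Psi=-U(\hat\tau),\qquad\partial_{y_i}\Psi=\alpha_if_i(\hat\tau),\qquad
\partial_{y_i}^2\Psi=\alpha_i^2\sup_{\Delta\ne0,\ \Delta_{00}=0}\frac{f_i(\Delta)^2}{\mathsf H[\Delta,\Delta]} .
$$
By (A.3) and (A.4), $\sum_i\partial_{y_i}^2\Psi\le2U(\hat\tau)$. In particular, all the displayed derivatives are bounded. Gaussian integration by parts now gives
$$
\frac d{dt}\,\mathbb E\Psi(t,\sqrt t\,g)=\mathbb E\Big[\partial_t\Psi+\frac12\sum_i\partial_{y_i}^2\Psi\Big]\le0 .
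$$
Since $\Psi$ is Lipschitz up to $t=0$,
$$
\mathbb E\Psi(1,g)\le\Psi(0,0)\le\max_{\mathcal K}\,[G-\Phi_a/\ell].
$$
As $\varepsilon\downarrow0$, $\Psi(1,g)$ increases to the maximum on the left side of the lemma, because $\mathcal K^\circ$ is dense in $\mathcal K$. Monotone convergence completes the proof. ∎

### A.8 Proof of Lemma 5.3

We have $\xi_j^\top\tau^*\xi_j=(w_j-\bar w_{jk})^2$. Consider the term
$$
\frac{\pi_j(w_j-\bar w_{jk})^2}{a_k\epsilon_{jk}}.
$$
If $\pi_j<a_k$, it equals $w_j^2\epsilon_{jk}$. Otherwise it is at most $a_k/\epsilon_{jk}=\pi_j\epsilon_{jk}$. Thus $\Pi_k(\tau^*)\le\sum_j(2\pi_j+w_j^2)\epsilon_{jk}$. The first claim follows from $\sum_k\epsilon_{jk}\le2/(1-2^{-1/2})<7$.

Since $\sum_{m\in\mathbb Z}(1+|m|)^{-2}<3$, Gibbs' inequality gives $H(Z)\le\log3+2\,\mathbb E\log(1+|Z|)$ for every integer-valued $Z$. For $a_k\le\pi_j$, apply this to $Z=\bar w_{jk}\sqrt{\pi_j}/a_k$, which satisfies
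$$
1+|Z|\le\frac{\pi_j}{a_k}\Big(1+\frac{|w_j|}{\sqrt{\pi_j}}\Big).
$$
Using $\log x\le\sqrt x$ and $\log(1+x)\le x$, we get
$$
H(\bar w_{jk})\le\log3+2\sqrt{\pi_j/a_k}+2\,\mathbb E|w_j|/\sqrt{\pi_j}.
$$
For $a_k>\pi_j$ the entropy is zero. Over the indices $k$ with $a_k\le\pi_j$, we have $\sum a_k\le2\pi_j$ and $\sum\sqrt{a_k\pi_j}\le\frac72\pi_j$. By subadditivity of entropy and Cauchy–Schwarz,
$$
\sum_ka_kH(\bar w_k)\le2\log3+7+4\,\mathbb E\sum_j\sqrt{\pi_j}\,|w_j|\le2\log3+11<14 .
$$
This proves the second claim. ∎

### A.9 Proof of Lemma 5.4

Each step at most halves the scale, so $v_k\ge a_k$.

*Proof of (5.3).* Along halving steps, $f/v_k$ doubles each time. The halving steps with $v_k\ge f/4$ therefore contribute at most $8$. At a halving step with $v_k<f/4$, we have $\hat f_{k-1}\le2v_k<f/2$, so $e_{k-1}\ge f^2/(16a_kv_k)$. Such a step contributes
$$
\frac{f\,(a_k+f-4v_k)}{a_kv_k}\le\frac{f^2}{a_kv_k}\le16e_{k-1}.
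$$
Summing proves (5.3).

*A bound on the scale.* We claim that
$$
v_k/a_k\le1+2\mathcal E\qquad\text{whenever }1\le k\le K\text{ and }v_{k-1}>4f.\tag{A.5}
$$
The ratio starts at $1$ and is unchanged at halving steps. At a non-halving step $j\le k$, it increases by $v_{j-1}/a_{j-1}$. At such a step $\hat f_{j-1}>v_{j-1}>4f$, so $e_{j-1}\ge\frac9{16}v_{j-1}/a_{j-1}$. The increase is thus at most $2e_{j-1}$, which proves (A.5).

*Proof of (5.4).* Put $\phi(x,v):=\min\{\sqrt x,\,2x/\sqrt v\}$. This function is $2/\sqrt v$-Lipschitz in $x\ge0$, and it equals $\sqrt x$ when $v\le4x$. With $\phi_k:=\phi(f,v_k)$, we therefore have
$$
(\zeta_k-\phi_k)^2\le4a_ke_k .
$$
The difference $\phi_k-\phi_{k-1}$ vanishes unless $k$ is a halving step with $v_{k-1}>4f$. At such a step, $0\le\phi_k-\phi_{k-1}\le2f/\sqrt{v_k}$ and $f/v_k<1/2$. By (A.5) and a geometric sum over these steps,
$$
\sum_k\frac{(\phi_k-\phi_{k-1})^2}{a_k}\le4(1+2\mathcal E)\sum_{m\ge1}4^{-m}=\tfrac43(1+2\mathcal E).
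$$
Splitting $\zeta_k-\zeta_{k-1}$ into three differences gives
$$
\frac{(\zeta_k-\zeta_{k-1})^2}{a_k}\le12e_k+24e_{k-1}+\frac{3(\phi_k-\phi_{k-1})^2}{a_k}.
$$
Summing proves the first inequality in (5.4).

Finally, $\phi_K=\sqrt f$ unless $v_K>4f$. In that case (A.5) gives $(\phi_K-\sqrt f)^2\le f\le a_K(1+2\mathcal E)/4$. Hence
$$
(\zeta_K-\sqrt f)^2\le8a_Ke_K+\tfrac12a_K(1+2\mathcal E)\le a_K(1+9\mathcal E),
$$
which is the second inequality. ∎

### A.10 Proof of Proposition 5.5

*Step 1: a decreasing potential.* For $g\in\mathbb R^n$, define
$$
F_k(\tau;g):=\sum_i\alpha_{ik}g_if_i(\tau)-\frac{s_k}2\sum_i\alpha_{ik}^2\big(f_i(\tau)-f_i^*\big)^2-\frac{\Phi_{a_k}(\tau)}\ell-\sum_{m=1}^kU_m(\tau).
$$
Expanding the square in the observer's criterion shows that $\hat\tau_k$ maximises $F_k(\cdot\,;g_k)$, where $g_k=(g_{ik})_i$.

Let $\mathcal G_{k-1}$ be generated by $\sigma,g_1,\dots,g_{k-1}$. All coefficients of $F_k$ are $\mathcal G_{k-1}$-measurable, and $g_k$ is independent of $\mathcal G_{k-1}$. Holding the coefficients fixed and integrating over a standard Gaussian vector $g$, put
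$$
V_k:=\mathbb E_g\max_{\mathcal K}F_k(\cdot\,;g),\qquad V_0:=0 .
$$
Define $F_k'$ and $V_k'$ in the same way, with $s_k$ replaced by $s_{k-1}=s_k/2$. Evaluating $F_k'(\cdot\,;g_k)$ at $\hat\tau_k$ gives
$$
\mathbb EV_k'\ge\mathbb EV_k+\frac{s_ka_k}4E_k=\mathbb EV_k+\frac{\Gamma\ell}4E_k .\tag{A.6}
$$

We claim that $V_k'\le V_{k-1}$ for every value of the coefficients. For $k=1$, the set $\mathcal J_1$ contains all indices. Drop the nonpositive squared-error term and apply Lemma 5.2 with $G=0$. This gives $V_1'\le0$.

Now let $k\ge2$. The difference $\alpha_{ik}^2-\alpha_{i,k-1}^2$ equals $p_i/(2v_{ik})$ for $i\in\mathcal J_k$ and is zero otherwise. The Gaussian term of $F_k'$ thus has the same law, as a process in $\tau$, as
$$
\sum_i\alpha_{i,k-1}g_if_i(\tau)+\sum_{i\in\mathcal J_k}\sqrt{\frac{p_i}{2v_{ik}}}\;g_i'f_i(\tau),
$$
where $g'$ is an independent copy of $g$. Replacing $\alpha_{ik}$ by $\alpha_{i,k-1}$ in the squared-error term can only increase the objective. Condition on $g$, and apply Lemma 5.2 to $g'$, with penalty $U_k$ and the concave function
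$$
G(\tau)=\sum_i\alpha_{i,k-1}g_if_i(\tau)-\frac{s_{k-1}}2\sum_i\alpha_{i,k-1}^2\big(f_i(\tau)-f_i^*\big)^2-\sum_{m=1}^{k-1}U_m(\tau).
$$
Since $\Phi_{a_k}\ge\Phi_{a_{k-1}}$,
$$
V_k'\le\mathbb E_g\max_{\mathcal K}\,[G-\Phi_{a_k}/\ell]\le\mathbb E_g\max_{\mathcal K}\,[G-\Phi_{a_{k-1}}/\ell]=V_{k-1}.
$$
This proves the claim.

*Step 2: the error bound.* Sum (A.6) over $k\le K$ using the claim. Then bound $V_K$ from below by evaluating $F_K$ at $\tau^*$, where the squared-error term vanishes and the Gaussian term has mean zero. We obtain
$$
\frac{\Gamma\ell}4\sum_{k=1}^KE_k\le-\mathbb EV_K\le\mathbb E\Big[\frac{\Phi_{a_K}(\tau^*)}\ell+\sum_{k=1}^KU_k(\tau^*)\Big].
$$
By Lemma 5.1, Lemma 5.3 and (5.3) applied to each $i$, the right side is at most
$$
6\ell+48\ell\Big(21+8+16\sum_{k=0}^KE_k\Big).
$$
Each $E_k$ is finite, being at most $4^k$, and in particular $E_0\le1$. Since $\Gamma/4=3000$,
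$$
(3000-768)\sum_{k=1}^KE_k\le2166 .
$$
Hence $\sum_{k\ge1}E_k\le1$, which proves the first assertion.

*Step 3: the information bound.* By the chain rule,
$$
I_k-I_{k-1}\le H(\bar w_k)+I(\sigma;O_k\mid\mathcal F_{k-1},\bar w_k).
$$
Given $\sigma$ and $\mathcal F_{k-1}$, the vector $O_k$ is Gaussian with identity covariance and mean $(s_k\alpha_{ik}f_i^*)_i$. The conditional mutual information is at most the expected relative entropy of this law with respect to any $\mathcal F_{k-1}$-measurable reference law. Choose the Gaussian with identity covariance and mean $(s_k\alpha_{ik}\hat f_{i,k-1})_i$. Since $v_{ik}\ge v_{i,k-1}/2$,
$$
I(\sigma;O_k\mid\mathcal F_{k-1},\bar w_k)\le\frac{s_k^2}2\,\mathbb E\sum_i\frac{p_i}{v_{ik}}\big(f_i^*-\hat f_{i,k-1}\big)^2\le\frac{2\Gamma^2\ell^2}{a_k}E_{k-1}.
$$
Finally, $I_0=0$, the sequence $(I_k)$ is nondecreasing, and $\sum_{k\ge m}a_k=2a_m$. By Lemma 5.3 and Step 2,
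$$
\sum_{k\ge1}a_kI_k=2\sum_{k\ge1}a_k(I_k-I_{k-1})\le28+8\Gamma^2\ell^2\le9\Gamma^2\ell^2 .
$$
This proves the second assertion. ∎
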